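# The Cost of Matching Rank Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract** Chessboard and patchwork distributions decide, to accuracy $\epsilon$, whether a $d$-dimensional random vector with continuous marginals can have a given Spearman rank correlation matrix. They do so by linear programming, in time $\epsilon^{-O(d)}$. We ask how much of this effort every method must spend in the worst case. We prove that in every sufficiently large fixed dimension the problem is complete for exponential time, under Turing reductions. In those dimensions, with no unproved assumption, no deterministic algorithm is polynomial in the number of digits $\log(1/\epsilon)$. Assuming the Exponential Time Hypothesis, we also prove that no algorithm runs in time $2^{\mathrm{poly}(d)}\epsilon^{-o(d)}$, so that the exponent of the chessboard method is optimal up to a constant factor.

## 1 Introduction

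A dependent input to a simulation is often specified only through its marginal distributions and its Spearman rank correlations. For continuous marginals, the specification can be met precisely when some copula has the corresponding covariance matrix. Ghosh and Henderson (2002, 2009) search for such a copula by cutting the unit cube into $n^d$ cells and choosing the cell masses by linear programming. From the size of this linear program they conclude that their chessboard and patchwork distributions are practical only up to about dimension five. Does the expense belong to the method, or to the problem?

There are reasons to suspect the method. The input is only $d(d-1)/2$ numbers, and the set of feasible inputs is convex. For $d\le 9$ feasibility is just positive semidefiniteness (Devroye and Letac 2015). This can be tested in time polynomial in the number of digits, whereas the grid grows exponentially in that number.

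Positive semidefiniteness is not sufficient for $d\ge 12$ (Wang et al. 2019), nor for $d=10,11$ (Wang and Zhang 2026; see also Phillips 2026). These counterexamples leave room for some other efficient test. Hardness is known for neighboring problems, including correlations of binary variables (Pitowsky 1991) and several kinds of optimal transport (Altschuler and Boix-Adserà 2021, Taşkesen et al. 2023). In those results the dimension grows with the input, and intractability follows only from an unproved separation of complexity classes.

Our contributions concern matrices promised to lie at least $\epsilon$ inside or outside the feasible set.

1. We show that covariance constraints on $O(k)$ uniform random variables can simulate $k$ linked computations of length $2^b$, and that the simulation tolerates errors of size $2^{-O(b)}$ (Theorems 1 and 2).
2. We show that in every sufficiently large fixed dimension, deciding feasibility is EXP-complete under Turing reductions. Unconditionally, no deterministic algorithm does it in time $O(2^{c\sqrt{\log(1/\epsilon)}})$, for some $c>0$ (Theorem 3).
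3. Under the Exponential Time Hypothesis, we show that the exponent of $1/\epsilon$ must grow linearly in $d$, even if a prefactor $2^{2^{cd}}$ is allowed. The hard instances have $d$ of order $\log\log(1/\epsilon)$ (Theorem 4).

Both lower bounds extend to multimarginal optimal transport with uniform marginals and quadratic cost. Under the randomized form of the hypothesis, the second extends to generating a single random vector.

Several tools are borrowed. Wang et al. (2019) and Wang and Zhang (2026) used fourth moments of uniform linear forms to prove infeasibility, and we use them to force discreteness. Describing a controlled Markov chain by linear constraints goes back to Manne (1960). Lemma 5 is due to Fortnow and Lund (1993). Harvey and van der Hoeven (2025) used Fourier transforms to transpose a matrix, as we do in Section 5.

Section 2 defines the problem, and Section 3 develops the simulation. Sections 4 and 5 treat the dependence on accuracy and on dimension, respectively. Section 6 records what remains open.

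## 2 The Matching Problem

Let $m=d(d-1)/2$. Let $\Omega\subset\mathbb R^m$ be the set of covariance matrices of $d$-dimensional random vectors with uniform marginals on $[0,1]$, each identified with its entries above the diagonal. This set is compact and convex. Let $\mathbb B=[-1,1]^m$. Since $\Omega$ contains $\pm1/12$ times each coordinate vector, it contains $\mathbb B/(12m)$. Distances in $\mathbb R^m$ are in the maximum norm, and logarithms are to base 2. Algorithms are deterministic Turing machines unless we say otherwise.

An instance of the *matching problem* consists of $d\ge2$, an accuracy $\epsilon=2^{-\ell}$ with $\ell\geq1$, and a point $\Sigma\in\mathbb B$ written to $\ell$ binary places. The answer must be "feasible" if $\Sigma+\epsilon\mathbb B\subseteq\Omega$, and "infeasible" if $\Sigma+\epsilon\mathbb B$ misses $\Omega$. Otherwise either answer is allowed.

**Proposition 1** *The chessboard linear program solves the matching problem in time $\epsilon^{-O(d)}$.*

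*Proof* Let $\Omega^n\subseteq\Omega$ be the polytope matched by chessboards with $n^d$ cells. Ghosh and Henderson (2009, equation (9)) show that $\Omega\subseteq\Omega^n+(2/n)\mathbb B$. Take $n=2/\epsilon$. If $\Sigma+\epsilon\mathbb B\subseteq\Omega$, then comparing support functions gives $\Sigma\in\Omega^n$. So it suffices to test membership in $\Omega^n$, which is a linear program with $n^d$ variables. □

Our constructions constrain a covariance matrix without specifying all of it. We therefore need a more flexible format.

A *moment system* has a list of variables, each declared either *uniform* on $[0,1]$ or *Boolean*. A Boolean variable may have any distribution on $\{0,1\}$. The system also has a list of constraints $E[Q]\le0$, where each $Q$ is a polynomial of degree at most two in the variables, with rational coefficients. Its *weight* is the largest sum of absolute coefficients of any $Q$.

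An *$\eta$-solution* is a random vector whose components have exactly the declared types and which satisfies $E[Q]\le\eta$ for every constraint. A *solution* is a $0$-solution. For an affine function $\lambda$, "imposing the identity $\lambda=0$" means adding the constraint $E[\lambda^2]\le0$. An $\eta$-solution then has $E|\lambda|\le\sqrt\eta$.

We pass from moment systems to the matching problem by optimizing with a membership oracle, in the spirit of Grötschel et al. (1988). An elementary method lets us track the accuracy.

**Lemma 1** *Let $f$ be convex and $L$-Lipschitz on $\mathbb B$, and suppose it can be evaluated to within $\zeta\le L$. Put $t=\lceil2\log(2L/\zeta)\rceil$. Then $(2t+1)^m$ evaluations determine $\min f$ to within $(2t+2)^m\zeta$.*

*Proof* For $m=1$, evaluate $f$ at the two trisection points of the current interval, and discard the outer third next to the larger reported value. By convexity, this raises the minimum by at most $2\zeta$. After $t$ rounds the interval has length at most $\zeta/L$, and one more evaluation finishes. Minimizing over some coordinates preserves convexity and the Lipschitz constant, so the general case follows by nesting. □

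For $K\ge2$ put $\Lambda=d\log K$. We say that a decision task *reduces to matching at scale $(d,K)$* if it can be done in $\Lambda^{O(d^2)}$ steps, where a step may be a call to any solver of the matching problem in dimension $d$, at an accuracy satisfying

$$\log(1/\epsilon)=O(\log K+d^2\log\Lambda).\tag{1}$$

It is important that the coefficient of $\log K$ does not depend on $d$.

**Lemma 2** *Consider a moment system with $d$ variables, all uniform, with $O(d)$ constraints, weight at most $K$, and coefficients of $O(\log K)$ bits. Distinguishing "there is a solution" from "there is no $K^{-1}$-solution" reduces to matching at scale $(d,K)$.*

*Proof* The gauge of $\Omega$ is $12m$-Lipschitz. Let $g$ be the maximum of the gauge and $1$. For $\Sigma\in\mathbb B$ and $u\in[0,1]$, call the solver on a rounding of $u\Sigma$. The answer "feasible" implies $ug(\Sigma)\le1+24m\epsilon$, and "infeasible" implies $ug(\Sigma)\ge1-24m\epsilon$. Bisection on $u$ therefore finds $g(\Sigma)$ to within $O(m^3\epsilon)$.

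Each $E[Q]$ is a $K$-Lipschitz affine function of $\Sigma$. Let $f$ be the maximum of these functions and $g-1$. If the system has a solution, then $\min f=0$. If $f(\Sigma)\le1/(2K^2)$, then $\Sigma/g(\Sigma)$ lies in $\Omega$ and within $1/(2K^2)$ of $\Sigma$, so it gives a $K^{-1}$-solution. It suffices to find $\min f$ to within $1/(8K^2)$. Lemma 1 does so with $\zeta=K^{-2}\Lambda^{-Cd^2}$, for a large constant $C$. □

## 3 Modeling Power

In this section we show that moment systems can compute. The first step is to build Boolean variables out of uniform ones.

**Lemma 3** *A moment system with $r$ variables and weight at most $L$, where $L\ge1$, can be converted into a system with $O(r)$ variables, all uniform, with $O(r)$ additional constraints and weight $O(L)$. If the old system has a solution, so does the new one. For $\eta\le1$, an $\eta$-solution of the new system gives an $O(L\eta^{1/4})$-solution of the old one.*

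*Proof* After rescaling, we may use variables that are uniform on $[-1,1]$. Take five of them, $V,V_1,\dots,V_4$, and put $B_i=2V_i-V$. For all $i\ne j$ and $\sigma,\tau\in\{-1,1\}$, impose identities equating each of

$$\frac{V+\sigma B_i}{2},\qquad \frac{V+\sigma B_i+2\tau B_j}{4}$$

to a new variable that is uniform on $[-1,1]$. Any fair random sign can serve as $B_1$, by taking $V$ and fair signs $B_2,B_3,B_4$ independent of it and of each other.

Now consider an $\eta$-solution. All variables are bounded, so the following equations hold up to $O(\sqrt\eta)$. Averaging second moments over $\sigma$ gives $E[B_i^2]=1$. Averaging fourth moments over $\sigma$ and $\tau$ gives

$$\begin{aligned}6E[V^2B_i^2]+E[B_i^4]&=3,\\ 6E[V^2B_i^2]+E[B_i^4]+24E[V^2B_j^2]+16E[B_j^4]+24E[B_i^2B_j^2]&=51.\end{aligned}$$

Hence $E[B_j^4]+2E[B_i^2B_j^2]=3$. With $D_i=B_i^2-1$, this says that $E[D_iD_j]=-E[D_j^2]/2$ for $i\neq j$. Therefore

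$$0\le E\Big[\Big(\sum_{i=1}^4D_i\Big)^2\Big]=-\frac12\sum_{j=1}^4E[D_j^2]+O(\sqrt\eta).$$

Let $\hat B_1\in\{-1,1\}$ be the sign of $B_1$. Since $|B_1-\hat B_1|\le|D_1|$, we get $E|B_1-\hat B_1|=O(\eta^{1/4})$.

Use separate copies of this construction to create a sign $S$, and a sign $B_A$ for each old Boolean variable $A$. For each old uniform variable $U$, create $W_U$, uniform on $[-1,1]$, and require $E[SW_U]\ge1/2$. In each old polynomial $Q$, substitute $W_U$ for $U$ and $(S+B_A)/2$ for $A$, and multiply the terms of degree one and zero by $S$ and $S^2$, respectively.

Given an old solution, take $S$ to be an independent fair sign, and put $W_U=SU$ and $B_A=S(2A-1)$. Each $Q$ keeps its value, so this gives a new solution.

Given a new $\eta$-solution, put $U=|W_U|$ and $A=(1+\hat S\hat B_A)/2$. These have exactly the declared types. The variable $U-\hat SW_U$ is nonnegative and has mean $O(\eta^{1/4})$. Thus $S$, $W_U$ and $(S+B_A)/2$ are within $O(\eta^{1/4})$ in mean of $\hat S$, $\hat SU$ and $\hat SA$. The claim follows. □

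The next lemma imposes a linear identity on an event only.

**Lemma 4** *Let $A$ be a Boolean variable or its complement, let $Z$ be an affine function of the variables with $|Z|\le1$ everywhere, and let $\gamma\in(0,1)$ be rational. One can add $O(1)$ variables and constraints so that every solution with $AZ=0$ extends to the enlarged system, and every $\eta$-solution of the enlarged system, $\eta\le1$, satisfies*

$$E[AZ^2]=O(\gamma+\sqrt\eta/\gamma).$$

*Proof* Add uniform variables $M_j,M_j'$ and Boolean variables $I_j,I_j',I_j''$. Impose

$$\begin{aligned}&M_j=M_0+jZ+I_j-I_j',\quad E[A(I_j+I_j')]\le0, &&j=\pm1,\\ &M_j'=M_j+\gamma A-I_j'', &&j=-1,0,1.\end{aligned}$$

To extend a solution, take $M_0$ independent of it and perform the additions modulo 1. The Boolean variables record the carries. When $A=1$ we have $Z=0$, so no carry occurs in the first line.

Conversely, let $\psi$ be the 1-periodic function equal to $x^3/3-x^2/2+x/6$ on $[0,1]$. Its derivative is Lipschitz on $\mathbb R$. In an $\eta$-solution, $M_j$ and $M_j'$ have the same law, so

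$$0=E[\psi(M_j')-\psi(M_j)]=\gamma E[A\psi'(M_j)]+O(\gamma^2+\sqrt\eta).$$

Thus $E[A\psi'(M_j)]=O(\gamma+\sqrt\eta/\gamma)$ for each $j$. Also $E[A|M_j-M_0-jZ|]=O(\sqrt\eta)$. Since $\psi'(x)=x^2-x+1/6$ on $[0,1]$,

$$E\big[A\big(\psi'(M_1)+\psi'(M_{-1})-2\psi'(M_0)\big)\big]=2E[AZ^2]+O(\sqrt\eta).$$

The result follows. □

We can now work with integers. A *program* of size $s$ and range $K\ge\max(s,2)$ has at most $s$ variables, each either Boolean or an integer in $\{0,\dots,K-1\}$. It has at most $s$ statements, of three kinds.

- (a) $A\Rightarrow\lambda=0$. Here $A$ is a Boolean variable or the constant 1, and $\lambda$ is an affine function of the variables with integer coefficients of absolute value at most $K$.
- (b) $Z_i\stackrel D=Z_j$, for two integer variables.
- (c) $P(G=1)\ge\theta$, where $G$ is Boolean and $\theta\in[0,1]$ is a multiple of $1/K$.

A *solution* is a random vector that satisfies all the statements. An *approximate solution* satisfies (a) almost surely, (b) to within $1/K$ in total variation, and (c) to within $1/K$.

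**Theorem 1** *There is a constant $C$ such that, for every $d\ge Cs$, distinguishing programs with a solution from programs with no approximate solution reduces to matching at scale $(d,K)$.*

*Proof* We run the program on a rare event, and use the remaining probability to make the marginals uniform. Let $p=K^{-C_0}$, for a large integer constant $C_0$. Write $x\lesssim y$ if $x\le K^{O(1)}y$ with an exponent that does not depend on $C_0$. Let $\{x\}$ denote the fractional part of $x$.

*The system.* Keep the Boolean variables of the program. Add a uniform variable $Y$ and a Boolean variable $H$ with $E[H]\ge p$. For each integer variable $Z_i$, add uniform variables $W_i,W_i'$ and Boolean variables $J_i,I_i$, subject to

$$E[H(1-J_i)]\le0,\qquad W_i'=W_i+\frac{J_i}K-I_i,\qquad E\Big[J_i\Big(W_i-\frac{K-1}{2K}\Big)\Big]\le\frac{Kp^2}2.\tag{2}$$

Translate the statements as follows, always using Lemma 4 with $\gamma=p^4$.

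- For (a), substitute $K(W_i-pY)$ for each $Z_i$ in $\lambda$, and divide by a fixed power of $K$ so that the result is bounded by 1. Require it to vanish when $A=1$. If $A$ is the constant 1, use $H$ in its place.
- For (b), require $W_i-W_j$ to vanish when $H=0$.
- For (c), require $E[H(\theta-G)]\le0$.

The system has $O(s)$ variables and constraints, and weight $K^{O(1)}$.

*From the program to the system.* Take a solution of the program, and take $H$ and $Y$ independent of it and of each other, with $P(H=1)=p$. When $H=1$, put $W_i=Z_i/K+pY$. The measure $P(W_i\in\cdot\,,H=1)$ has density at most 1. Subtract it from Lebesgue measure on $[0,1]$, and let $F_i$ be the distribution function of the normalized remainder. When $H=0$, put $W_i=F_i^{-1}(Y)$ and set the program's Boolean variables to 0.

Then $W_i$ is uniform. If $Z_i\stackrel D=Z_j$, then $F_i=F_j$, so $W_i=W_j$ when $H=0$. Let $J_i$ indicate the event $\{KW_i\}\le Kp$. The corresponding subset of the circle is invariant under rotation by $1/K$, so $W_i'=\{W_i+J_i/K\}$ is uniform. All of (2) holds, the last constraint with equality, and so do the translated statements.

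*From the system to the program.* Take an $\eta$-solution with $\eta=p^{16}$. Then $P(H=1)\ge p/2$. Put $Z_i=\lfloor KW_i\rfloor$. We first show that $KW_i$ is close to $Z_i$ when $H=1$.

The measure $\mu=P(W_i\in\cdot\,,J_i=1)$ has density at most 1. Since $W_i$ and $W_i'$ have the same law, every 1-periodic $L$-Lipschitz function $\phi$ satisfies

$$\Big|\int\big(\phi(x+1/K)-\phi(x)\big)\,\mu(dx)\Big|\le L\sqrt\eta.$$

Choose $\phi$ with values in $[0,1]$ and $L=\eta^{-1/4}$, equal to $\{x\}$ outside an arc of length $\eta^{1/4}$. Applying the inequality to its translates gives, for $0\le j<K$,

$$\Big|\int\big(\{x+j/K\}-x\big)\,\mu(dx)\Big|\le(K+2)\eta^{1/4}.$$

Average over $j$, using the identity

$$\frac1K\sum_{j=0}^{K-1}\{x+j/K\}=\frac{K-1}{2K}+\frac{\{Kx\}}K.$$

The last constraint in (2) now yields $E[J_i\{KW_i\}]\lesssim p^2$. By the first constraint,

$$E[KW_i-Z_i\mid H=1]\lesssim p.\tag{3}$$

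In each use of Lemma 4, the mean absolute error on the relevant event is $O(p^2)$ before conditioning. Together with (3), this gives $E[A|\lambda|\mid H=1]\lesssim p$ for each statement (a), where $\lambda$ is evaluated at the integers $Z_i$. Since $\lambda$ is an integer, the statement fails with conditional probability $\lesssim p$.

For (b), fix $T\subseteq\{0,\dots,K-1\}$ and a $K$-Lipschitz function $\phi$ with $\phi(z/K)=1_T(z)$. Because $E[\phi(W_i)]=E[\phi(W_j)]$,

$$\big|E[H(\phi(W_i)-\phi(W_j))]\big|\le K\,E[(1-H)|W_i-W_j|]\lesssim p^2.$$

By (3), the conditional laws of $Z_i$ and $Z_j$ differ by $\lesssim p$ in total variation. Statement (c) holds conditionally to within $2\eta/p$.

Condition on $H=1$ and on the truth of all statements (a). The errors remain $\lesssim p$, which is below $1/K$ when $C_0$ is large. This gives an approximate solution.

Finally, remove the Boolean variables by Lemma 3, add unused uniform variables to reach dimension $d$, and apply Lemma 2 with a fixed power of $K$ in place of $K$. □

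A *machine* has finitely many control states and a fixed number of registers holding nonnegative integers. It also has a read-only memory. Each state carries one of the following instructions:

- replace a register $R$ by $2R$ or by $2R+1$;
- replace $R$ by $\lfloor R/2\rfloor$ and branch on the discarded bit;
- branch on whether $R=0$;
- load into a register the memory word whose address is in another register;
- branch on a fair coin;
- branch as directed by a *prover*, who sees everything that has happened;
- accept, or reject.

At *word length* $b$, the machine also rejects if a register would reach $2^b$ or an address is invalid. Registers can serve as stacks, so these machines simulate Turing machines that use space $O(b)$ at word length $O(b)$, with polynomial slowdown.

Start the machine with $i$ and $y$ in its first two registers and zeros elsewhere. Call $(i,y)$ *good* if the prover can force acceptance within $2^b$ steps, whatever the coins. Call it *bad* if no prover achieves an acceptance probability above $1/2$.

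**Theorem 2** *For each machine there is a constant $C$ with the following property. Suppose we are given $k$ and $b$ with $k^2<2^b$, a memory of $k^2$ words of $b$ bits, and at most $k$ linear equations in unknowns $y_1,\dots,y_k\in\{0,\dots,2^b-1\}$. Suppose the coefficients and constant terms are integers of absolute value at most $2^b$. For every $d\ge Ck$, distinguishing the following cases reduces to matching at scale $(d,2^{Cb})$:*

1. *some solution of the equations has every $(i,y_i)$ good;*
2. *every solution of the equations has some $(i,y_i)$ bad.*

*Proof* We write a program of size $O(k)$ and range $K=2^{Cb}$ that describes one random step of the machine.

The program has variables for the state and the registers, before and after the step. Slack variables keep the registers below $2^b$. Let $X$ and $X'$ encode the two configurations, with the registers as digits in base $2^b$ and the state as the leading part. This encoding is affine and injective. Let $Y'$ be the second register after the step.

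There is a Boolean variable for each branch of each instruction other than accept and reject. There are also Boolean variables $G_1,\dots,G_k$ for *restarts*. Restart $i$ leads from an accepting configuration to the starting configuration for $(i,Y')$, with $Y'$ arbitrary. We require all these Boolean variables to sum to 1.

Each kind of step, except a load, is described by $O(1)$ statements of type (a). For example, discarding the bit $e$ is described by $R=2R'+e$, and $R\neq0$ is described by $R=1+Z$ for an auxiliary integer $Z$.

For a load with indicator $A$, add Boolean variables $A_u,A_v'$, for $0\le u,v<k$, with $\sum_uA_u=A$ and $\sum_vA_v'=1$. For each $u$, let $A_u$ imply

$$\text{address}=ku+\sum_vvA_v',\qquad \text{loaded value}=\sum_v\text{memory}[ku+v]\,A_v'.$$

Thus $O(k)$ statements give access to all $k^2$ words.

Finally, add integers $Y_1,\dots,Y_k<2^b$ that satisfy the given equations, and a Boolean variable $G$. Write $[Z]_A$ for a variable equal to $Z+1$ if $A=1$ and to $0$ otherwise. It can be defined by $O(1)$ statements of type (a). Require

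$$X\stackrel D=X',\qquad [X]_{\rm heads}\stackrel D=[X]_{\rm tails},\qquad [Y_i]_G\stackrel D=[Y']_{G_i},\qquad P(G=1)\ge2^{-3b}.\tag{4}$$

The second statement is imposed for each coin instruction, and the third for each $i$.

In case 1, run the machine with a successful prover on $(1,y_1),\dots,(k,y_k)$ in turn, and then restart at $(1,y_1)$. This closed cycle has at most $k(2^b+1)\le2^{3b}$ steps. Give each possible step a probability proportional to its expected number of occurrences in the cycle. Put $Y_i=y_i$ and $G=G_1$. Then (4) holds, because the cycle is closed, the coins are fair, and each restart occurs once.

Conversely, take an approximate solution. Let $v(x)$ be the supremum of the acceptance probability from configuration $x$. A deterministic step or a prover's choice has $v(X)\ge v(X')$. At a coin, $v(X)$ is the average of its values at the two successors. By the second statement in (4), coins therefore contribute $O(1/K)$ in absolute value to $E[v(X)-v(X')]$. At a restart, $v(X)=1$. Hence

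$$\frac1K\ge E[v(X)-v(X')]\ge\frac12\sum_{i=1}^kP\big(G_i=1,\ (i,Y')\text{ is bad}\big)-O(1/K).$$

By the third statement in (4), the probability that $G=1$ and some $(i,Y_i)$ is bad is $O(k/K)$. For large $C$ this is less than $2^{-3b}-1/K\le P(G=1)$. So some solution of the equations has no bad pair, which excludes case 2. Theorem 1 completes the proof. □

## 4 Modeling Effort: Accuracy

We now fix the dimension and let the number of digits grow. Recall that EXP is the class of languages decidable in time $2^{N^{O(1)}}$ on inputs of length $N$.

**Theorem 3** *There are constants $d_0$ and $c>0$ such that the following hold for every fixed $d\ge d_0$.*

*a) The matching problem in dimension $d$ is EXP-complete under polynomial-time Turing reductions.*

*b) No algorithm solves it in time $O\big(2^{c\sqrt{\log(1/\epsilon)}}\big)$.*

An exponential-time computation may need exponential memory, which does not fit in the registers of Theorem 2. One could instead describe its tape one cell at a time. But each cell depends on three earlier cells, so errors could triple at every step. We avoid this by verifying the computation interactively.

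The next lemma follows from Fortnow and Lund (1993). We include a proof because it matters that no coin is hidden from the prover. The proof applies the sum-check protocol of Lund et al. (1992) one layer at a time, as in Goldwasser et al. (2015). We encode a bit string as an integer by prefixing a 1.

**Lemma 5** *Let $\mathcal L$ be decidable in time $2^{O(N)}$. There is a machine such that, at word length $O(N^2)$, the pair $(1,y)$ is good if $y$ encodes an $N$-bit string in $\mathcal L$, and bad if it encodes one outside $\mathcal L$.*

*Proof* Take a one-tape Turing machine that decides $\mathcal L$ within $2^a$ steps, on a cyclic tape of $2^a$ cells, and then idles with its verdict in cell 0. Here $a=O(N)$, and we may assume that $a$ is large. Code the contents of each cell, including any head and state, by a bounded integer. The contents at time $t$ satisfy

$$c_{t+1}(x)=\Phi\big(c_t(x-1),c_t(x),c_t(x+1)\big)$$

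for a fixed polynomial $\Phi$ with rational coefficients.

Work modulo a prime $q$ between $4^a$ and $2\cdot4^a$. Identify cells with $\{0,1\}^a$, and extend each $c_t$ multilinearly to $\mathbb F_q^a$. Let $e$ and $\sigma$ be the multilinear extensions of the indicators of equality and of cyclic succession. The first is a product of $a$ factors, and the second is a sum of $a+1$ such products, one for each length of carry. For every $r\in\mathbb F_q^a$,

$$c_{t+1}(r)=\sum_{w,x,z\in\{0,1\}^a}e(r,x)\,\sigma(w,x)\,\sigma(x,z)\,\Phi\big(c_t(w),c_t(x),c_t(z)\big).\tag{5}$$

Our machine begins with the claim that the final verdict is acceptance. It turns a claim about $c_{t+1}(r)$ into a claim about one value of $c_t$, as follows.

It removes the $3a$ binary summations in (5) one at a time. The prover supplies a polynomial of bounded degree, alleged to be the remaining sum as a function of the current variable. The machine checks that its values at 0 and 1 add to the claimed value. It then draws the variable uniformly from $\{0,\dots,4^a-1\}$, and adopts the polynomial's value there as the new claim.

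This leaves a claim about the summand at three points of $\mathbb F_q^a$. The prover supplies a polynomial of degree at most $2a$, alleged to be $c_t$ along the quadratic curve that visits these points at parameters $0,1,2$. The machine uses it to check the claim. It then draws a random parameter as before, adopts the resulting claim about $c_t$, and discards the other data from this round. At $t=0$ it checks its claim directly from the input. It rejects if any check fails.

A truthful prover always succeeds. Distinct polynomials of degree at most $D$ agree at no more than $D$ points, so a false claim becomes true with probability $O(a4^{-a})$ in each round. Over $2^a$ rounds this is less than $1/2$. The machine stores $O(a)$ numbers of $O(a)$ bits, and runs for $2^{O(a)}$ steps. □

*Proof of Theorem 3* Proposition 1 solves the problem in exponential time. For hardness, choose an EXP-complete language $\mathcal L$ that is decidable in time $2^{O(N)}$ but not in time $O(2^N)$. The disjoint union of a padded EXP-complete language and a language supplied by the time hierarchy theorem (Hartmanis and Stearns 1965) will do.

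Apply Theorem 2 to the machine of Lemma 5, with $k=1$ and one equation that sets $y_1$ equal to the input. Let $d_0$ be the constant in that theorem. For fixed $d\ge d_0$, we decide $\mathcal L$ in polynomial time with calls to the matching problem. This proves (a).

By (1), the calls have $\log(1/\epsilon)\le C_1N^2$ for all large $N$, where $C_1$ does not depend on $d$. An algorithm as in (b) would decide $\mathcal L$ in time $N^{O(1)}2^{c\sqrt{C_1}N}$. This is impossible when $c\sqrt{C_1}<1$. □

## 5 Modeling Effort: Dimension

We next ask whether the exponent in Proposition 1 must be proportional to $d$. The Exponential Time Hypothesis (ETH) asserts that, for some $\kappa>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{\kappa v})$. Its randomized form makes the same assertion for randomized algorithms with bounded error.

**Theorem 4** *Assume ETH. There is $c>0$ such that, for every constant $a$, no algorithm solves the matching problem in time*

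$$O\big(2^{2^{cd}}\epsilon^{-cd-a}\big).\tag{6}$$

*In particular, none runs in time $2^{\mathrm{poly}(d)}\epsilon^{-o(d)}$. The hard instances have $d=\Theta(\log\log(1/\epsilon))$.*

*Remark 1* The conclusion implies $\mathrm P\ne\mathrm{NP}$, so some hypothesis is to be expected. Indeed, a basic solution of the chessboard linear program has at most $nd+m$ positive cells, and so it is a short certificate that $\Sigma\in\Omega^n$. If $\mathrm P=\mathrm{NP}$, matching therefore takes time polynomial in $d$ and $1/\epsilon$.

There are consequences for two related tasks. The first is the multimarginal transport problem of computing

$$h(\alpha)=\max\sum_{i<j}\alpha_{ij}\,\mathrm{Cov}(U_i,U_j),\qquad\alpha\in\mathbb B,$$

where the maximum is over all copulas.

The second is sampling. A *generator* is a randomized algorithm that, whenever $\Sigma+\epsilon\mathbb B\subseteq\Omega$, outputs one random point of $[0,1]^d$ whose marginal distribution functions and covariances are all within $\epsilon$ of their targets. Its running time is a worst-case bound that includes any setup. It need not recognize infeasible inputs.

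**Corollary 1** *The lower bounds of Theorem 3, and under ETH those of Theorem 4, hold for computing $h(\alpha)$ to within $\epsilon$. Under randomized ETH, there is $c>0$ such that no generator has a running time of the form (6).*

To prove the theorem, we divide a formula into $k$ parts and store each part in one word. The difficulty is to check that the parts agree. Routing their bits through a sparse network loses a factor $\log k$, as in Marx (2010). The equations in Theorem 2 may be dense, which lets us avoid this loss.

*Proof of Theorem 4* Consider formulas with at most three literals in each clause, at most three occurrences of each variable, and $N$ occurrences in all. Under ETH, there is $\kappa\in(0,1)$ such that their satisfiability cannot be decided in time $O(2^{\kappa N})$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the usual replacement of each variable by a cycle of implications.

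Let $N$ be large. Choose a prime $q$ with $k=q-1=\Theta(\log N)$, and a primitive root $\omega$ modulo $q$. Indices below are taken modulo $k$.

*Dividing the formula.* Divide the variables greedily into $k$ groups, each with at most $N/k+3$ occurrences. Classify the clauses by the groups of their variables, which gives at most $3k^3$ classes. Deal the clauses of each class evenly into $k$ groups. The number of occurrences of variables from group $i$ in clauses of group $j$ is then at most

$$(N/k+3)/k+9k^3\le2N/k^2.$$

Call the truth values at these occurrences the *message* from $i$ to $j$. Using $\lfloor\log q\rfloor$ bits for each residue, encode a message as a vector in $\mathbb F_q^r$, with $r=O(N/(k^2\log q))$.

Let $u_{i,s}$ be the message that variable group $i$ sends to clause group $i+s$. Let $w_{j,s}$ be the message that clause group $j$ expects from variable group $j-s$. The formula is satisfiable if and only if there are validly encoded messages such that

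1. for each $i$, the messages $u_{i,s}$ give a single value to each variable;
2. for each $j$, the messages $w_{j,s}$ satisfy the clauses of group $j$;
3. $w_{i+s,s}=u_{i,s}$ for all $i$ and $s$.

The discrete Fourier transform over $\mathbb F_q$ is invertible, so condition 3 is equivalent to

$$\sum_j\omega^{tj}w_{j,s}=\omega^{ts}\sum_i\omega^{ti}u_{i,s}\qquad\text{for all }s,t.\tag{7}$$

*Packing the messages.* Let $\beta$ be a power of two with $q^3\le\beta<2q^3$. Let $u_i$ be the integer whose $kr$ digits in base $\beta$ are the residues in $(u_{i,s})_s$. Define $w_j$ in the same way. Introduce $k$ more unknowns by the equations

$$z_t=\sum_i(\omega^{ti}\bmod q)\,u_i+\beta^{kr}\sum_j(\omega^{tj}\bmod q)\,w_j.\tag{8}$$

Since $kq^2<\beta$, no carries occur. The digits of $z_t$, reduced modulo $q$, are thus the coordinates of the two sums in (7). So for each $t$, condition (7) can be checked from $z_t$ alone.

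We have $3k$ unknowns of $O(N/k)$ bits each. One fixed deterministic machine, given the index and value of an unknown, performs the relevant test. For $u_i$ it checks the encoding and condition 1. For $w_j$ it checks the encoding and condition 2. For $z_t$ it checks (7). Each test takes polynomial time and $O(N/k)$ space.

The memory holds the parameters, the formula and the position of each occurrence, which take $O(N\log N)$ bits. Since $k=\Theta(\log N)$, they fit in $(3k)^2$ words at a suitable word length $b=\Theta(N/k)$. A satisfiable formula gives case 1 of Theorem 2 for the equations (8). An unsatisfiable formula gives case 2.

*Counting the cost.* Theorem 2 now decides satisfiability in $2^{O(\log^3N)}$ steps and calls, with $d=\Theta(\log N)$ and $\log(1/\epsilon)=O(N/\log N)$. Decreasing $\epsilon$ if necessary, we may take $\log(1/\epsilon)=\Theta(N/\log N)$. For some absolute constant $C_2$,

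$$d\log(1/\epsilon)\le C_2N,\qquad 2^d\le N^{C_2}.$$

Take $c=\kappa/(2C_2)$. An algorithm with running time (6) would decide satisfiability in time $2^{\kappa N/2+o(N)}$, a contradiction. □

*Proof of Corollary 1* By duality, the minimum of $h(\alpha)-\alpha\cdot\Sigma$ over $\alpha\in\mathbb B$ is minus the $l_1$ distance from $\Sigma$ to $\Omega$. The function being minimized is convex and $2m$-Lipschitz. By Lemma 1, we can answer a matching query using $(d\log(1/\epsilon))^{O(d^2)}$ evaluations of $h$, each at accuracy $\epsilon(d\log(1/\epsilon))^{-O(d^2)}$. These overheads have the form already allowed in our reductions, so both proofs apply.

Now suppose that a generator has running time (6). Run it $O(\epsilon^{-2}(N+\log d))$ times independently, replacing any late or invalid output by the origin. Answer "feasible" if the empirical marginal distribution functions and covariances are all within $2\epsilon$ of their targets.

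If $\Sigma+4\epsilon\mathbb B\subseteq\Omega$, this test passes with probability at least $1-2^{-N}$, by the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. Conversely, suppose it passes. The randomized probability integral transform turns the empirical law into a copula, and moves each coordinate by at most $2\epsilon$. It changes each covariance by at most $2\epsilon$, so $\Sigma$ is within $4\epsilon$ of $\Omega$.

We have thus solved the matching problem at accuracy $4\epsilon$, with error probability at most $2^{-N}$. In the proof of Theorem 4 the extra cost is a factor $2^{o(N)}$, and the probability that any call errs tends to zero. This contradicts randomized ETH. □

## 6 Conclusions

Much of the worst-case expense of chessboard and patchwork distributions belongs to the problem they solve. The polynomial-time feasibility test available up to dimension nine has no deterministic counterpart in large fixed dimension, even for matrices at least $\epsilon$ from the boundary. Under ETH, the exponent $O(d)$ of the linear program can be improved by at most a constant factor.

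The results have limits. The constant $d_0$ is large and we have not computed it, so the dimensions from 10 up to $d_0$ remain open. The unconditional bound in Theorem 3 falls short of a power of $1/\epsilon$, because Lemma 5 uses quadratic space. Theorem 4 needs the dimension to grow, although very slowly. Finally, the hard instances are specially constructed and have very small $\epsilon$, so they do not rule out fast methods for typical matrices.
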